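# The Lemke algorithm can be exponential for every auxiliary vector

Claude

*Autonomous unpublished manuscript*

Under a linear solvability condition due to Evers, Lemke's algorithm solves a complementarity problem whose matrix is positive semi-definite plus co-positive, whichever positive auxiliary vector is used. We ask what the best choice of that vector can achieve. Within this class, and for the lexicographic pivot rule, we construct uniquely solvable problems of order $2m+6$ on which every choice takes at least $2^m$ pivots. We also show that it is PSPACE-complete to decide whether some choice leads to a given solution. Both results hold for invariant optimal solutions of linear multi-period programs, at every rational discount factor in $(0,1)$.

*Key words*: Linear Complementarity, Covering Vector, Computational Complexity, Multi-period Programs.

## 1. Introduction

The linear complementarity problem $(T,c)$ of order $n$ asks for $z,w\ge0$ with $Tz-w=c$ and $\langle z,w\rangle=0$. Lemke's algorithm takes an auxiliary (or covering) vector $h>0$ and moves through the *ac-solutions*, defined by

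$$Tz+\theta h-w=c,\qquad z,w,\theta\ge0,\qquad\langle z,w\rangle=0. \tag{1}$$

It starts on the ray $z=0$, traverses at most one segment per pivot, and succeeds when $\theta=0$.

Evers [7, Corollary 2.1] proved that it succeeds for *every* $h>0$ if $T=M+N$, where $M$ is symmetric positive semi-definite, $N$ is co-positive, and $Mx-N'y\ge c$, $y\ge0$ is solvable. So $h$ is entirely at the user's disposal. Is there always an $h$ that gives a short path? And which solutions can be obtained by varying $h$?

Call a solution *accessible* if the algorithm ends there for some $h>0$. Section 3 gives problems in Evers's class on which all paths are exponentially long. Section 4 shows that accessibility is PSPACE-complete. Section 5 carries both results to the multi-period model of [7]. We do not obtain them for positive semi-definite $T$, for P-matrices, or for bi-matrix games.

Problem data are rational. Ties are resolved by the lexicographic rule [4]. Thus the bases visited are those of the non-degenerate system in which $c$ is replaced by $c_\delta=c-(\delta,\delta^2,\dots,\delta^n)$, for all sufficiently small $\delta>0$. We write $e$ for a vector of ones and $y_+=\max(y,0)$.

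Let $\mathcal U$ be the class of matrices with $T_{ii}>0$, and $T_{ij}\ge0$ for $i<j$. These satisfy Evers's condition after a scaling of rows. Indeed, let $T_0$ be the lower triangular part of $T$, diagonal included, and let $\Delta=\operatorname{diag}(\gamma^2,\dots,\gamma^{2n})$. The matrix $\Delta^{1/2}T_0\Delta^{-1/2}$ has entries $\gamma^{i-j}T_{ij}$ for $i\ge j$. Hence, for a small $\gamma>0$ of polynomial size, the symmetric part $M$ of $\Delta T_0$ is positive definite. Consequently

$$\Delta T=M+N,\qquad M\text{ symmetric positive definite},\qquad N+N'\ge0\text{ entrywise}, \tag{2}$$

and the condition holds with $y=0$ for every right-hand side. The data $(\Delta T,\Delta c,\Delta h)$ and $(T,c,h)$ give the same pivots, so we may work in $\mathcal U$.

## 2. The main theorem

The theorem forces the algorithm, whatever $h$ is, to follow one prescribed parametric problem

$$P(t):\qquad Gx+td-v=b,\qquad x,v\ge0,\qquad\langle x,v\rangle=0 .$$

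We assume that $G\in\mathcal U$ is non-singular of order $m$, and that $x^*:=G^{-1}b>0$.

A pair $(x,t)$ is an *$\varepsilon$-solution* if $x$ solves $P(t)$ after each component of $b$ is changed by at most $\varepsilon$. An *$\varepsilon$-ascent* is a polygonal path of $\varepsilon$-solutions, with $-\varepsilon\le t\le1$, which starts within $\varepsilon$ of $(x^*,0)$ in the maximum norm and ends at $t=1$.

**Theorem 2.0.** *From such $G,b,d$ and a rational $\varepsilon>0$ one can construct in polynomial time a problem $(T,c)$ of order $2m+6$, with $T\in\mathcal U$, and a solution $z^*>0$, having the following properties.*

(a) *The solutions of $(T,c)$ correspond one-to-one to the ordered pairs of solutions of $P(0)$.*

(b) *If the algorithm reaches $z^*$ in $k$ pivots for some $h>0$, then there is an $\varepsilon$-ascent with at most $k$ segments.*

(c) *Suppose that $d>0$, and that every continuous path of exact solutions $(x,t)$, $0\le t\le1$, from $t=1$ to $t=0$ ends at $x^*$. Then $z^*$ is accessible.*

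The construction has two copies of $P$. Each has a "door" variable $g_a$, which measures, with a large magnification, how much the auxiliary vector disturbs the *other* copy. Going backwards from $z^*$, one door drops to zero while both disturbances are still tiny. This sets its own copy in motion and holds the other door open.

Decreasing $\varepsilon$ if necessary, we assume that $\varepsilon<\frac12$ and

$$G^{-1}(b-td-\eta)>0\qquad\text{whenever }|t|,\|\eta\|_\infty\le\varepsilon. \tag{3}$$

Put $K=56/\varepsilon$. The variables, in this order, are

$$z=(\tau_1,\tau_2,x_1,x_2,s_1,s_2,g_1,g_2),$$

where $x_1,x_2\in\mathbf R^m$ and the others are scalars. For $a\in\{1,2\}$ let $\bar a=3-a$, and abbreviate

$$t_a=\tau_a-1,\qquad\sigma_a=s_a-40,\qquad R_a=\langle e,\,b-Gx_a-t_ad\rangle,$$

$$\xi_a=g_a-1-Kt_{\bar a}+KR_{\bar a}.$$

Define $T$ and $c$ by the following table.

| Variable | Corresponding component of $Tz-c$ |
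|---|---|
| $\tau_a$ | $t_a+\sigma_a$ |
| $x_a$ | $Gx_a+t_ad-b$ |
| $s_a$ | $\sigma_a+\xi_a$ |
| $g_a$ | $\xi_a-3\sigma_a+(2K-4)t_a$ |

Outside the two copies of $G$, the diagonal entries are $1$, and the only non-zero entries above the diagonal are four ones. So $T\in\mathcal U$. The solution $z^*$ is given by $\tau_a=1$, $x_a=x^*$, $s_a=40$, $g_a=1$.

Let $\rho=c-Tz$, with components $\rho^\tau_a,\rho^x_a,\rho^s_a,\rho^g_a$. We index other vectors in the same way. Solving the scalar rows gives

$$
\begin{aligned}
2Kt_a&=\rho^s_a-4\rho^\tau_a-\rho^g_a,\\
s_a&=40-t_a-\rho^\tau_a,\\
g_a&=1+t_a+\rho^\tau_a-\rho^s_a+Kt_{\bar a}-K\langle e,\rho^x_{\bar a}\rangle .
\end{aligned}
\tag{4}
$$

In particular $\rho$ determines $z$, so $T$ is non-singular.

**Proposition 2.1.** *A vector $z$ solves $(T,c)$ if and only if, for both $a$, the vector $x_a$ solves $P(0)$, $t_a=0$, $s_a=40$ and $g_a=1-KR_{\bar a}$.*

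**Proof.** At a solution, (4) holds with $\rho=-w$. Suppose $w^s_a>0$. Then $s_a=0$, so $t_a\ge40$, and hence $w^\tau_a=0$. The first line of (4) now gives $w^g_a>0$, so $g_a=0$. The third line forces $t_{\bar a}<0$, and then the first gives $w^s_{\bar a}>0$. As before this implies $t_{\bar a}\ge40$, a contradiction.

Thus $w^s=0$. For both $a$ we obtain in turn $t_a\ge0$, $w^\tau_a=0$, $g_a\ge1$, $w^g_a=0$ and $t_a=0$. The stated form follows. The converse is a substitution, since $R_a\le0$ when $t_a=0$ and $x_a$ solves $P(0)$. ∎

**Proposition 2.2.** *If the algorithm ends at $z^*$, then for small $\delta$ and one $a$, the reversed path of the perturbed system has an initial part on which $(x_a,t_a)$ describes an $\varepsilon$-ascent.*

**Proof.** Scale $h$ so that

$$\tfrac14\sum_a(h^\tau_a+h^s_a+h^g_a)+K\sum_a\langle e,h^x_a\rangle=1 .$$

On the path we have $\rho=\eta-w$, where $\eta=\theta h+c-c_\delta\ge0$. Let $\tilde t_a(\theta)$ and $\tilde g_a(\theta)$ be the affine functions obtained from (4) with $\rho=\eta$. Write $\tilde g_a(\theta)=\tilde g_a(0)-\beta_a\theta$. The slopes do not depend on $\delta$, and $\tilde g_a(0)\to1$ as $\delta\to0$. With $\kappa=(K+1)/(2K)\in[\frac12,\frac34]$,

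$$\beta_1+\beta_2=\sum_a\Big[(4\kappa-1)h^\tau_a+(1-\kappa)h^s_a+\kappa h^g_a+K\langle e,h^x_a\rangle\Big]\ge1 .$$

Let $\theta_0$ be the first positive zero of either function. Both cannot vanish there, for then $c_\delta$ would be a combination of $h$ and $n-2$ columns of $T$, which is impossible for small $\delta$. By symmetry, assume $\tilde g_1(\theta_0)=0<\tilde g_2(\theta_0)$. For small $\delta$ this implies $\beta_1\ge\beta_2$, so $\beta_1\ge\frac12$.

Define $\theta_1$ by $\tilde g_1(\theta_1)=-2$. For small $\delta$ we have $\theta_1\le6.5$. Therefore, on $0\le\theta\le\theta_1$,

$$\eta^\tau_a+\eta^s_a+\eta^g_a\le28,\qquad\|\eta^x_a\|_\infty\le7/K<\varepsilon,\qquad|\tilde t_a|\le56/K=\varepsilon. \tag{5}$$

Call an ac-solution *regular* if $\theta\le\theta_1$ and all components of $w$ vanish, except possibly $w^x_1$ and $\omega:=w^g_1$. At a regular point, (4) reads

$$t_1=\tilde t_1+\frac\omega{2K},\qquad t_2=\tilde t_2,\qquad g_1=\tilde g_1+\frac\omega{2K},\qquad g_2=\tilde g_2+\frac\omega2+K\langle e,w^x_1\rangle .$$

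Since $g_1$ and $\omega$ are complementary,

$$\frac\omega{2K}=(-\tilde g_1)_+=\beta_1(\theta-\theta_0)_+\in[0,2].$$

We claim that at a regular point all components of $z$ other than $x_1,g_1$ are strictly positive.

(i) By (5), $-\varepsilon\le t_a\le2+\varepsilon$. So $\tau_a>0$ and $s_a\ge40-3-28>0$.

(ii) We have $Gx_2=b-t_2d-\eta^x_2$. So $x_2>0$ by (3) and (5).

(iii) For $\theta\le\theta_0$ we have $g_2\ge\tilde g_2>0$. For $\theta\ge\theta_0$,

$$g_2\ge\tilde g_2(\theta_0)+(K\beta_1-\beta_2)(\theta-\theta_0)>0 .$$

By complementarity, the regular points are therefore relatively open among the ac-solutions with $\theta\le\theta_1$. They are also closed.

The end of the path is near $z^*>0$, so it is regular. Its beginning has $z=0$, so it is not. Hence the reversed path stays regular until it reaches $\theta=\theta_1$, where $t_1\ge2-\varepsilon>1$. Up to that point

$$Gx_1+t_1d-w^x_1=b-\eta^x_1,\qquad t_1\ge-\varepsilon .$$

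Stopping when $t_1$ first equals $1$ gives an $\varepsilon$-ascent. ∎

**Proof of Theorem 2.0.** The two propositions give (a) and (b). For (c), take $h^x_1=h^x_2=d$, with all other components of $h$ equal to $1$. Consider the unperturbed path, on which $\rho=\theta h-w$ and $x_a$ solves $P(t_a+\theta)$.

We have $t_a+\theta\ge0$ throughout. Indeed, if $w^s_a=0$, then (4) gives $2Kt_a\ge-4\theta$. Otherwise $s_a=0$, and (4) gives $t_a\ge40-\theta$.

The parameter $t_a+\theta$ exceeds $1$ far out on the initial ray, and is $0$ at the end by Proposition 2.1. Apply the hypothesis of (c) from the last moment at which it equals $1$. Both $x_a$ then end at $x^*$, so the algorithm ends at $z^*$. ∎

The use of two copies, one of which survives the user's choice, is indebted to Goldberg, Papadimitriou and Savani [10]. There the choice is a single Lemke–Howson label. Here $h$ disturbs every row, including those that do the measuring.

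It matters that $h$ stays fixed during the run. For $T\in\mathcal U$, raise the coordinates of $z$ one at a time, in their natural order, from $0$ to their values in any solution. Then $z_i>0$ always implies $(Tz)_i\le c_i$. So each point of this short path is an ac-solution for *some* non-negative vector.

## 3. Exponentially long paths

**Corollary 3.1.** *For every $m\ge1$ there is a problem of order $2m+6$ and of size polynomial in $m$, with a matrix of the form (2) and a unique solution, on which the algorithm makes at least $2^m$ pivots for every $h>0$.*

**Proof.** In this proof $x_1,\dots,x_m$ are the coordinates of $x$. Define affine functions of $(x,t)$ by

$$q_0=1-t,\qquad q_i=2x_i-2q_{i-1}+1.$$

Let $P(t)$ have slacks $v_i=x_i-2q_{i-1}+1$, so that it states $x_i=(2q_{i-1}-1)_+$. The matrix $G$ is lower triangular with unit diagonal, and the only solution of $P(0)$ is $x^*=e$. Apply Theorem 2.0 with $\varepsilon=2^{-m-3}$. By (a), $z^*$ is the unique solution, so by Evers's theorem every $h>0$ leads to it.

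Let $f(q)=|2q-1|$. At an $\varepsilon$-solution, $|q_i-f(q_{i-1})|\le2\varepsilon$. Hence

$$|q_m-f^m(1-t)|<2^{m+1}\varepsilon=\tfrac14 ,$$

where $f^m$ is the $m$-th iterate. At $t=j2^{-m}$, for $0\le j\le2^m$, the value $f^m(1-t)$ is $1$ for even $j$ and $0$ for odd $j$. It is at least $\frac78$ for $|t|\le\varepsilon$.

Consider the start of an $\varepsilon$-ascent, and the moments at which it first reaches $t=j2^{-m}$, $j=1,\dots,2^m$. At these moments $q_m$ is alternately above and below $\frac12$. Since $q_m$ is affine on each segment, there are at least $2^m$ segments. Now use (b), and scale the rows as in (2). ∎

The bound holds even if $h$ is drawn at random, or chosen with knowledge of the solution. For certain special classes, by contrast, Pang and Chandrasekaran [15] found vectors giving linearly many pivots.

The exponential examples of Murty [14] and Fathi [8] concern one prescribed vector. Those of Morris [13] and of Savani and von Stengel [16] cover each of finitely many starting labels. The nearest analogue is Black's bound [3] for all shadow paths of the simplex method from a given vertex. We know of no earlier superpolynomial bound for Lemke's algorithm that is valid for all $h>0$.

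## 4. Accessible solutions

**Corollary 4.1.** *For problems with a matrix of the form (2), it is PSPACE-complete to decide whether a given solution is accessible. Hardness holds for problems with exactly nine solutions.*

**Proof.** *Membership.* The pivots are determined by the signs of the $n\times n$ minors of $(T,-I,h,c)$. Each minor is constant or linear in $h$, with coefficients of polynomial size. A sign pattern realized by some $h>0$ is therefore realized by one of polynomial size. We try all such vectors, storing only the current basis in each run.

For hardness we start from a quantified Boolean formula $\Psi$.

*A picture.* Expand the quantifiers into a complete binary tree of conjunctions and disjunctions. Assign to each node a rectangular board of black and white unit pixels:

- A leaf is one pixel, white if the leaf is true and black otherwise.
- For a conjunction, put the two boards side by side, with a white column between them.
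- For a disjunction, put one board above the other, with a black row between them.

By induction, a true board has a left-to-right chain of edge-adjacent white pixels, and a false board has a top-to-bottom chain of black ones.

Place the board of $\Psi$ in columns $3,\dots,W-1$ and rows $2,\dots,H-1$ of the rectangle $[0,W]\times[0,H]$, with coordinates $(\chi,\lambda)$. Make column $W$ white, and also column $2$ except for its top pixel. Make all remaining pixels black. A Boolean circuit of polynomial size computes the colour of a pixel from its position.

Join centres of adjacent pixels, and extend the two ends from row $1$ vertically down to $\lambda=-\frac12$. This gives a simple arc $\Gamma$ of height at most $H-\frac12$, as follows.

- If $\Psi$ is true, $\Gamma$ is white. It goes up column $2$, across the board and down column $W$. In the half-plane $\lambda\ge-\frac12$ it encloses $(2,0)$ and $(W-1,0)$.
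- If $\Psi$ is false, $\Gamma$ is black. It goes up column $1$, along row $H$ and down through the board. It encloses a neighbourhood of $(1,0)$.

*A function.* Count white as $+1$ and black as $-1$. A *circuit* will now be a sequence of gates $(\ell)_+$, with $\ell$ affine in the inputs and earlier gates, and with an affine output. Circuits can compute maxima, minima and Boolean operations. With steep ramps as comparisons, they can also extract the binary digits of the integer part of a number in our range that is at distance at least $\frac1{100}$ from the integers (see [6], [12, Section 3]).

Thus a circuit $S_0$ of polynomial size, with values in $[-1,1]$, returns the colour at each point of the picture whose two coordinates keep that distance. Following the sampling device of [6], let $S$ be the truncation to $[-1,1]$ of

$$\sum_{j=0}^2S_0(\chi+j/10,\ \lambda+j/10).$$

On a segment joining centres of adjacent pixels of equal colour, at most one sample is unreliable. So $S$ equals that colour there.

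Let $F_0(\chi)$ interpolate linearly the colours of row $1$ at the pixel centres, and be constant beyond the outer centres. It has at most five kinks, and its zeros are $1,2,W-1$. Put

$$F=F_0+(S-F_0-\mu)_+-(F_0-S-\mu)_+,\qquad\mu=(3-2\lambda)_+ .$$

Then $F=F_0$ for $\lambda\le\frac12$, and $F=S$ for $\lambda\ge\frac32$. Between these heights, $S=F_0$ on $\Gamma$. Hence $|F|=1$ on all of $\Gamma$.

We next make every gate positive at $(\chi,\lambda)=(1,0)$. Going through the gates of $S$ in order, add a small constant to each argument that vanishes at this point. A circuit magnifies errors by at most $2^{\mathrm{poly}}$, so constants of polynomial size can be chosen to change $S$ by at most $\frac1{10}$. Afterwards we have

$$F(\chi,0)=F_0(\chi),\qquad|F|\ge\tfrac9{10}\ \text{ on }\Gamma. \tag{6}$$

The other gates already have non-zero arguments at $(1,0)$. Wherever an argument is negative there, replace $(\ell)_+$ by $\ell+(-\ell)_+$.

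*The parametric problem.* Its variables are, in order, $x_0$, $\chi$, the gates of $F$, and $y$. Substitute $\lambda=H(1-x_0)$. Define $G$ and $b$ by the gate equations together with

$$x_0=(1)_+,\qquad\chi=(W+1-y)_+,\qquad y=(W+1-\chi+F)_+,$$

where an equation $x_i=(\ell)_+$ contributes the slack $x_i-\ell$. The diagonal of $G$ consists of ones, and the only non-zero entry above it is a $1$ in position $(\chi,y)$. So $G\in\mathcal U$.

The last two equations say that $\chi$ is the truncation of $\chi-F$ to $[0,W+1]$. By (6), $P(0)$ has exactly three solutions, with $\chi=1,2,W-1$. The first is positive, and we take it as $x^*$. The matrix $G$ is non-singular, since eliminating the other variables leaves the coefficient $F_0'(1)=2$ for $\chi$.

Let $d=e_0+\varepsilon e>0$, where $e_0$ is the unit vector belonging to $x_0$. At an $\varepsilon$-solution with $-\varepsilon\le t\le1$, all the above equations hold within $2\varepsilon$, the first being replaced by $x_0=1-t$. Choose $\varepsilon$, of polynomial size, so small that then $|\lambda-Ht|<\frac14$, and $\chi$ is within $\frac14$ of the truncation of $\chi-F(\chi,\lambda)$.

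On $\Gamma$ we have $\frac12\le\chi\le W-\frac12$. By (6), no such $\varepsilon$-solution has $(\chi,\lambda)\in\Gamma$. Moreover, all of them have $\lambda>-\frac12$, and those with $t=1$ lie above $\Gamma$.

Apply Theorem 2.0. By (a), there are nine solutions. If $\Psi$ is false, an $\varepsilon$-ascent would have to cross $\Gamma$, so $z^*$ is inaccessible by (b). If $\Psi$ is true, $\Gamma$ separates the other two solutions of $P(0)$ from $t=1$, so $z^*$ is accessible by (c). ∎

The usual index obstruction says nothing here. Elimination gives $\det T=(2K\det G)^2>0$, so $z^*$ has positive index whether $\Psi$ is true or false.

Positive-index equilibria missed by a whole family of paths are known for games; see Balthasar [2]. Finding an end point of the Lemke–Howson algorithm is PSPACE-complete [10]. Corollary 4.1 differs in quantifying over all positive vectors. The idea of drawing a formula as a planar crossing problem comes from [1] and [9].

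## 5. Invariant optimal solutions of linear multi-period problems

Consider the stationary program with constraints $Ax_t\le Bx_{t-1}+r$, $x_t\ge0$, and returns $\pi^t\langle p,x_t\rangle$. Its invariant optimal solutions, in the sense of [7, Section 5], are the solutions with $\theta=0$ of

$$
\begin{gathered}
(A-\pi B)'u+\theta h^1-v=p,\qquad-(A-B)x+\theta h^2-y=-r,\\
x,u,v,y,\theta\ge0,\qquad\langle x,v\rangle=\langle u,y\rangle=0 .
\end{gathered}
\tag{7}
$$

Computing them by complementary pivoting goes back to Dantzig and Manne [5]. By [7], the algorithm succeeds for all $h^1,h^2>0$ provided that

$$B\ge0,\quad\text{and}\quad(A-B)'u\ge p,\ \ (A-\pi B)x\le r,\ \ x,u\ge0\ \text{ is solvable}. \tag{8}$$

**Corollary 5.1.** *Fix a rational $\pi\in(0,1)$. Consider programs satisfying (8), with $A,B\ge0$, $r=e$, and $p$ of arbitrary sign.*

(i) *For every $m\ge1$ there is such a program of size polynomial in $m$, with $2m+6$ goods, as many activities, and a unique invariant optimal solution, on which the algorithm makes at least $2^m$ pivots for all $h^1,h^2>0$.*

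(ii) *For such programs, accessibility of a given invariant optimal solution is PSPACE-complete.*

**Proof.** We adapt the device of imitation games [11]. Take $(T,c)$ from Section 3 or 4. Let $L$ be lower triangular, with $L_{ii}=T_{ii}$ and $L_{ij}=-|T_{ij}|/\pi$ for $i>j$. Then $T\ge L$ and $T\ge\pi L$. Put

$$A=\frac{(T-\pi L)'}{1-\pi}\ge0,\qquad B=\frac{(T-L)'}{1-\pi}\ge0,\qquad p=c,\qquad r=e .$$

This gives $(A-\pi B)'=T$ and $(A-B)'=L$. Condition (8) holds with $x=0$ and $u=L^{-1}c_+$, because $L^{-1}\ge0$.

Consider a solution of (7), lexicographically perturbed. If $u_i>0$, then $y_i=0$, so $(L'x)_i>0$. The off-diagonal entries of $L$ are non-positive, so $x_i>0$ and hence $v_i=0$. Thus $(u,v,\theta)$ is an ac-solution for $(T,c_\delta,h^1)$.

The path for (7) therefore projects to a polygonal path of ac-solutions of this non-degenerate system, from its initial ray to $\theta=0$. The component of that ray is the simple path followed by the algorithm. So the projection covers this path and has the same end point. Each projected segment lies in a single edge, so (7) takes at least as many pivots.

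Finally, $u=z^*>0$ forces $y=0$. Thus $z^*$ extends to exactly one invariant optimal solution, with $x=(L')^{-1}e>0$. Corollaries 3.1 and 4.1 now give (i) and the hardness in (ii). The membership argument of Section 4 applies unchanged. ∎
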